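\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{The Error Floor of Stochastic Clipped Gradient Tracking: How a Directed Network Cancels Clipping Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clipping a stochastic gradient of variance $\sigma^2$ at a fixed threshold $c_0$ leaves a worst-case error floor of order $\min\{\sigma,\sigma^2/c_0\}$. We ask what happens to this floor when $N$ agents clip their gradient trackers instead. A tracker is at least as noisy as its agent's own gradient, so one might expect no gain. We show that tracking can symmetrize the noise, to an extent decided by the mixing weights. Under $(L_0,L_1)$-smoothness and unbounded gradient dissimilarity, the floor on every admissible directed network is $\beta\sigma^2/c_0+O(\sigma^3/c_0^2)$ for large $c_0$, with an explicit formula for $\beta$. Doubly stochastic mixing with self-weights at least $w\le1/2$ forces $\beta\ge w(1-w)$, however many agents there are. In contrast, a Kautz digraph of degree two has $\beta=9/(16N)$, which for $N\ge6$ is smaller than the constant of the complete graph. On both of these graphs the floor improves on that of local clipping by a factor of order at least $\sqrt N$ at every threshold, and this order is exact for small thresholds. Suitable weights make the floor arbitrarily small with only two agents. No symmetry or density of the noise is assumed.
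\end{abstract}

\section{Introduction}

Gradient clipping is the usual safeguard for objectives whose curvature grows with their gradient, a behavior modeled by $(L_0,L_1)$-smoothness~\cite{zhang}. In a decentralized system, $N$ agents solve
\begin{equation}\label{eq:P}
\min_{x\in\mathbb R^d}\ F(x)=\frac1N\sum_{i=1}^N f_i(x)
\end{equation}
by exchanging messages with their neighbors, and there is a choice of what to clip. Bo and Wang~\cite{bo} proposed clipped gradient tracking (CGT), which clips the tracking variable of the Push--Pull/AB method~\cite{pushpull,xin}. They proved convergence over directed graphs for exact gradients and a threshold that shrinks with the horizon. Their experiments, however, use mini-batches and a constant threshold.

This difference matters. With noise of variance $\sigma^2$ and a constant threshold $c_0$, clipped SGD can stall at a gradient norm of order $\min\{\sigma,\sigma^2/c_0\}$, however small the stepsize is~\cite{koloskova}. Adding agents does not help if each clips its own gradient, because identical agents have the same mean update as a single one. Existing decentralized methods avoid the floor with an additional device: large batches~\cite{lichi}, large batches with several gossip rounds per iteration~\cite{luo,wang}, momentum~\cite{yu}, variance reduction~\cite{mei}, or a growing threshold~\cite{acs}. Armacki, Cai and Sayed~\cite{acs} ask what the consequences are of clipping the tracker rather than the local gradient. The effect of the mixing spectrum on the noise of unclipped tracking is studied in~\cite{alghunaim}.

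In this paper we ask the following question. \emph{What is the error floor of CGT itself, and how does it depend on the network?} A variance calculation suggests that the network cannot help, since every tracker contains its agent's newest sample with weight one. But that sample is subtracted again one step later. On the complete graph, the noise in the tracker of agent $i$ is
\begin{equation}\label{eq:intro}
(\xi_i^k-\xi_i^{k-1})+\frac1N\sum_{j}\xi_j^{k-1},
\end{equation}
where $\xi_j^k$ is the gradient noise of agent $j$ at iteration $k$. For i.i.d.\ noise the first term is large but symmetric, and the second may be skewed but is small. Clipping bias comes from skewness, so the floor can be far below the noise level of the tracker.

The benefit of symmetric noise for clipping is known~\cite{chen}. The closest idea is due to Armacki et al.~\cite{sym}, who symmetrize a centralized estimator on purpose by drawing extra samples at a reference point. Their mini-batch estimator has a form similar to~\eqref{eq:intro}, and is analyzed for smooth nonlinearities and noise with a density. To our knowledge, it has not been observed that gradient tracking performs such a symmetrization by itself, or that self-weights destroy it.

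Our main contributions are as follows.
\begin{itemize}
\item We determine the floor of CGT for large thresholds, including its leading constant, on every admissible directed network (Theorem~\ref{th:exact}). The upper bound holds under the smoothness and dissimilarity conditions of~\cite{bo}. The lower bound is a divergence result for identical convex objectives.
\item We bound the floor uniformly in the threshold and the dimension (Theorem~\ref{th:all}). The proof rests on a descent inequality for nearly symmetrized noise that needs no density (Lemma~\ref{lem:sym}).
\item We evaluate these bounds. Lazy doubly stochastic weights give no improvement with $N$, while Kautz digraphs and complete graphs improve on local clipping by a factor of order at least $\sqrt N$ at every threshold. Nearly periodic weights make the floor as small as desired (Corollaries~\ref{cor:lazy}--\ref{cor:zero}).
\end{itemize}

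Section~\ref{sec:prelim} gives the assumptions, and Section~\ref{sec:alg} defines the algorithm and its floor. Section~\ref{sec:analysis} contains the analysis, Section~\ref{sec:examples} applies it to specific networks, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

\emph{Notations:} Vector norms are Euclidean, $\hat g=g/\|g\|$, and $\|\cdot\|_\infty$ is the largest absolute row sum of a matrix. We write $J=\one\one^\top/N$, $\clip(z)=c_0z/\max\{c_0,\|z\|\}$, and $\ex(z)=z-\clip(z)$ for the excess removed by clipping. The symbol $\lesssim$ hides absolute constants only.

\section{Problem Formulation and Preliminaries}\label{sec:prelim}

We consider problem~\eqref{eq:P} with possibly nonconvex objectives.

\begin{assumption}[Objectives]\label{as:f}
$F^\star=\inf F>-\infty$, each $f_i$ is twice continuously differentiable, and there are $L_0,L_1,b\ge0$ and $\ell\ge1$ such that, for all $i$ and $x$,
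\[
\|\nabla^2f_i(x)\|\le L_0+L_1\|\nabla f_i(x)\|,\qquad
\|\nabla f_i(x)-\nabla F(x)\|\le(\ell-1)\|\nabla F(x)\|+b .
\]
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
At iteration $k$, the oracle of agent $i$ returns $\nabla f_i(x)+\xi_i(x;\zeta_i^k)$, where $\xi_i$ is measurable. The samples $\zeta_i^k$ are independent, and their law depends only on $i$. There are $\sigma>0$ and $H\ge0$ such that, for all $i,x,x'$,
\[
\E\,\xi_i(x;\zeta_i^k)=0,\qquad \E\|\xi_i(x;\zeta_i^k)\|^2\le\sigma^2,\qquad
\E\|\xi_i(x;\zeta_i^k)-\xi_i(x';\zeta_i^k)\|\le H\|x-x'\| .
\]
\end{assumption}

The noise laws may be discrete, skewed, and different across agents. Additive noise has $H=0$.

\begin{assumption}[Mixing matrices]\label{as:mix}
$R$ is row-stochastic and $C$ is column-stochastic, both with nonnegative entries. There are a probability vector $\pi$, a strictly positive vector $v$ with $\one^\top v=N$, and constants $\kappa\ge1$, $\rho\in[\frac12,1)$ such that, for all $t\ge0$,
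\[
\|R^t-\one\pi^\top\|_\infty\le\kappa\rho^t,\qquad \|C^t-v\one^\top/N\|_\infty\le\kappa\rho^t .
\]
\end{assumption}

This covers all matrices allowed in~\cite{bo}, and it also permits zero diagonal entries. We put $\mu=\pi^\top v$ and $\bar v=\max_iv_i$. If $C$ is doubly stochastic, then $v=\one$ and $\mu=\bar v=1$.

The following lemma collects the properties of clipping that we need.

\begin{lemma}\label{lem:clip}
The map $\clip$ is monotone, and both $\clip$ and $\ex$ are $1$-Lipschitz. Moreover, for all $z,h$ and $a\ne0$,
\begin{align}
\|\clip(z+h)-\clip(z)\|&\le\frac{2c_0\|h\|}{\max\{c_0,\|z\|\}},\label{eq:lip}\\
\langle\hat a,\clip(z+a+h)-\clip(z)\rangle&\ge-\frac{16c_0\|h\|^2}{\|a\|(c_0+\|a\|)}.\label{eq:pert}
\end{align}
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

\section{The Algorithm and Its Error Floor}\label{sec:alg}

Algorithm~\ref{alg} is CGT~\cite{bo} with sampled gradients. As in standard stochastic gradient tracking~\cite{dsgt}, each agent draws one sample per iteration and stores its previous stochastic gradient.

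\begin{algorithm}[h]
\caption{Stochastic Clipped Gradient Tracking}\label{alg}
Choose $\alpha>0$, $c_0>0$ and a common starting point $x^0$.

Write $\xi_i^k=\xi_i(x_i^k;\zeta_i^k)$ and $G_i^k=\nabla f_i(x_i^k)+\xi_i^k$. Set $x_i^0=x^0$ and $y_i^0=G_i^0$.

For $k=0,1,\dots$, every agent $i$ computes
\[
x_i^{k+1}=\sum_jR_{ij}x_j^k-\alpha\clip(y_i^k),\qquad
y_i^{k+1}=\sum_jC_{ij}y_j^k+G_i^{k+1}-G_i^k .
\]
\end{algorithm}

Let $\bar x^k=\sum_i\pi_ix_i^k$ and $T_\epsilon=\inf\{k\ge0:\|\nabla F(\bar x^k)\|<\epsilon\}$.

\begin{definition}
Fix $R,C,c_0$ and $\sigma$. An accuracy $\epsilon>0$ is \emph{attainable} if $\E T_\epsilon=O(1/\alpha)$ as $\alpha\to0$ for every problem satisfying Assumptions~\ref{as:f} and~\ref{as:noise}, in every dimension and from every starting point. The \emph{error floor} $\epsilon^\star$ is the infimum of the attainable accuracies.
\end{definition}

Our lower bounds do not depend on the time scale in this definition: they produce runs with $T_\epsilon=\infty$.

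\section{Convergence Analysis}\label{sec:analysis}

We first reduce the floor to the sign of a static quantity. We then estimate that quantity in two ways, one for large thresholds and one for all thresholds.

\subsection{Matrix Formulation and the Descent Margin}

Since $\pi^\top R=\pi^\top$, unrolling the $x$-update gives
\begin{equation}\label{eq:cons}
\bar x^{k+1}=\bar x^k-\alpha u^k,\quad u^k=\sum_i\pi_i\clip(y_i^k),\qquad
\|x_i^k-\bar x^k\|\le\alpha c_0\sum_{t<k}\|R^t-\one\pi^\top\|_\infty\le\frac{\kappa\alpha c_0}{1-\rho}.
\end{equation}
Thus the consensus error is always $O(\alpha)$. Unrolling the $y$-update gives
\begin{equation}\label{eq:y}
y_i^k=\sum_{t=0}^k\sum_jA_{ij}(t)G_j^{k-t},\qquad A(0)=I,\quad A(t)=C^t-C^{t-1}\ \ (t\ge1).
\end{equation}
The coefficients satisfy
\begin{equation}\label{eq:A}
\sum_{t\ge0}A_{ij}(t)=\frac{v_i}N,\qquad |A_{ij}(t)|\le1,\qquad \sum_j|A_{ij}(t)|\le3\kappa\rho^t .
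\end{equation}

A \emph{noise profile} $\mathcal P=(P_1,\dots,P_N)$ consists of centered laws on $\mathbb R^d$ with second moments at most $\sigma^2$. Given independent $\xi_{j,t}\sim P_j$, define
\begin{equation}\label{eq:m}
Z_i=\sum_{t\ge0}\sum_jA_{ij}(t)\xi_{j,t},\qquad m(g;\mathcal P)=\sum_i\pi_i\,\E\clip(v_ig+Z_i).
\end{equation}
This is the mean update when the model is frozen at a point with global gradient $g$. The \emph{descent margin} is
\[
\Gamma(\epsilon)=\inf\{\langle\hat g,m(g;\mathcal P)\rangle:\ d\ge1,\ \|g\|=\epsilon,\ \mathcal P\text{ a noise profile}\}.
\]
Because $\clip$ is monotone, $\langle\hat g,m(g;\mathcal P)\rangle\ge\Gamma(\epsilon)$ whenever $\|g\|\ge\epsilon$.

\subsection{Auxiliary Results}

The next two lemmas show that the sign of $\Gamma$ decides convergence.

\begin{lemma}\label{lem:conv}
Let Assumptions~\ref{as:f}--\ref{as:mix} hold and $\Gamma(\epsilon)>0$. There is a constant $\cC_0$, depending only on $L_0,L_1,\ell,b,H,\sigma,c_0,\kappa,\rho,\min_iv_i$ and $\|\nabla F(x^0)\|$, such that if $\alpha\le1/3$ and $\cC_0\,\alpha\log(1/\alpha)\le\min\{1,\epsilon\}\Gamma(\epsilon)$, then
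\[
\E T_\epsilon\le\frac{2\,(F(x^0)-F^\star+1)}{\alpha\,\epsilon\,\Gamma(\epsilon)} .
\]
In particular, $\epsilon^\star\le\epsilon$.
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

\begin{lemma}\label{lem:div}
Let Assumption~\ref{as:mix} hold and $\Gamma(\epsilon)<0$. There is a problem satisfying Assumptions~\ref{as:f} and~\ref{as:noise}, with identical convex objectives, $L_1=0$ and additive noise, on which the following event has probability tending to one as $\alpha\to0$:
\[
\|\nabla F(\bar x^k)\|=\epsilon\ \text{ for all }k,\qquad F(\bar x^k)\to\infty .
\]
In particular, $\epsilon^\star\ge\epsilon$.
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

For a large threshold, the bias of a sum is nearly the sum of the biases of its terms.

\begin{lemma}\label{lem:jump}
Let $X_1,X_2,\dots$ be independent and centered, and let $a$ be a fixed vector with $\|a\|^2+\sum_n\E\|X_n\|^2\le\eta^2\le c_0^2/4$. Then
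\[
\Big\|\E\ex\Big(a+\sum_nX_n\Big)-\sum_n\E\ex(X_n)\Big\|\le\frac{9\eta^3}{c_0^2}.
\]
\end{lemma}
\begin{proof}See Appendix D.\end{proof}

For a small threshold, the tracker may be clipped almost always, so clipping is no longer a small perturbation. The following lemma covers this case as well.

\begin{lemma}\label{lem:sym}
There is an absolute constant $K_0$ with the following property. Let $S=X-X'$ with $X,X'$ i.i.d.\ in $\mathbb R^d$, let $E$ be centered and independent of $S$, and let $D$ be any random vector. Suppose that $S,E,D$ have second moments at most $\sigma_S^2,\sigma_E^2,\sigma_D^2$. If $g\neq0$ and
\[
\|g\|\ge K_0\big(\sigma_E+\sigma_D+(\sigma_D^2\sigma_S)^{1/3}\big),
\]
then for every $c_0>0$,
\[
\E\langle\hat g,\clip(g+S+E+D)\rangle\ge\frac{c_0\|g\|}{K_0(c_0+\|g\|+\sigma_S)} .
\]
\end{lemma}
\begin{proof}See Appendix E.\end{proof}

When $D=0$, the condition on $g$ does not involve $\sigma_S$. Symmetrized noise of any size can then slow the descent, but cannot reverse it.

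\subsection{Convergence Results}

For $\theta>0$, define
\begin{equation}\label{eq:beta}
h_j(\theta)=\sum_i\pi_i\sum_{t\ge0}\sgn\big(A_{ij}(t)\big)\big(|A_{ij}(t)|-\theta\big)_+,\qquad
\beta=\frac1\mu\sum_j\max_{0<\theta\le1}\theta|h_j(\theta)| .
\end{equation}
The maximum exists because $h_j$ is bounded and continuous. Also $h_j(\theta)=0$ for $\theta\ge1$. Let $V=\max_i\sum_{j,t}A_{ij}(t)^2\ge1$. The inequality $\theta(|a|-\theta)_+\le a^2/4$ gives
\begin{equation}\label{eq:betaV}
\beta\le V/(4\mu).
\end{equation}

\begin{theorem}[The floor for large thresholds]\label{th:exact}
Let Assumption~\ref{as:mix} hold. If $c_0\ge6\sigma\sqrt V\,\bar v/\mu$, then
\[
\Big|\epsilon^\star-\frac{\beta\sigma^2}{c_0}\Big|\le\frac{26\,V^{3/2}\sigma^3}{\mu c_0^2}.
\]
\end{theorem}

\begin{proof}
Put $s=\sigma\sqrt V$, so that $c_0\ge6s$. Let $\|g\|=\epsilon\le s/\bar v$. For a scalar $a$ and a vector $\xi\ne0$,
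\[
\ex(a\xi)=\sgn(a)\big(|a|-c_0/\|\xi\|\big)_+\,\xi .
\]
Apply Lemma~\ref{lem:jump} to each $v_ig+Z_i$ with $\eta=\sqrt2s$, and average with the weights $\pi_i$. Since $9\cdot2^{3/2}<25.5$,
\begin{equation}\label{eq:expand}
\Big\|m(g;\mathcal P)-\mu g+\sum_jB_j\Big\|\le\frac{25.5\,s^3}{c_0^2},\qquad
B_j=\E_{\xi\sim P_j}\big[h_j(c_0/\|\xi\|)\,\xi\big],
\end{equation}
with the convention $h_j(\infty)=0$. Let $\theta_j$ attain the maximum in~\eqref{eq:beta}. Then $\|\xi\|\,|h_j(c_0/\|\xi\|)|\le\theta_j|h_j(\theta_j)|\,\|\xi\|^2/c_0$, so $\sum_j\|B_j\|\le\mu\beta\sigma^2/c_0$ for every profile.

This bound is nearly attained with $d=1$ and $g=\epsilon$. Put $M_j=c_0/\theta_j\ge c_0$, and choose $\varsigma_j\in\{\pm1\}$ with $\varsigma_jh_j(\theta_j)\ge0$. Let $P_j$ put mass $\sigma^2/(\sigma^2+M_j^2)$ at $\varsigma_jM_j$ and the remaining mass at $-\varsigma_j\sigma^2/M_j$. This law is centered and has variance $\sigma^2$. Its second atom has modulus at most $c_0$ and does not contribute to $B_j$. Hence, by~\eqref{eq:betaV},
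\[
\sum_jB_j=\frac{\sigma^2}{c_0}\sum_j\frac{M_j^2}{\sigma^2+M_j^2}\,\theta_j|h_j(\theta_j)|
\ge\Big(1-\frac{\sigma^2}{c_0^2}\Big)\frac{\mu\beta\sigma^2}{c_0}
\ge\frac{\mu\beta\sigma^2}{c_0}-\frac{s^3}{24c_0^2}.
\]
Combining both bounds with~\eqref{eq:expand} yields
\[
\big|\Gamma(\epsilon)-\mu(\epsilon-\beta\sigma^2/c_0)\big|\le26s^3/c_0^2\qquad(0<\epsilon\le s/\bar v).
\]
This range of $\epsilon$ is long enough, because
\[
\frac{\beta\sigma^2}{c_0}+\frac{26s^3}{\mu c_0^2}\le\frac{s^2}{\mu c_0}\Big(\frac14+\frac{26}6\Big)<\frac s{\bar v}.
\]
Lemmas~\ref{lem:conv} and~\ref{lem:div} finish the proof.
\end{proof}

For $N=1$ the algorithm is clipped SGD and $\beta=1/4$. For $N>1$, coefficients of equal size and opposite sign cancel in $h_j$. The next definition isolates these coefficients.

\begin{definition}
A \emph{splitting} is a decomposition $A(t)=A^S(t)+A^E(t)+A^D(t)$ into square-summable sequences of real matrices such that, for every $i,j$:
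\begin{enumerate}
\item each $a>0$ occurs in $(A^S_{ij}(t))_{t\ge0}$ exactly as often as $-a$;
\item $A^S_{ij}(t)A^E_{ij}(t)=0$ for all $t$.
\end{enumerate}
We put $\mathsf s_i^2=\sum_{j,t}A^S_{ij}(t)^2$, and define $\mathsf e_i$ and $\mathsf d_i$ from $A^E$ and $A^D$ in the same way.
\end{definition}

\begin{theorem}[A bound for all thresholds]\label{th:all}
Let Assumption~\ref{as:mix} hold. For every splitting and every $c_0>0$,
\[
\epsilon^\star\le\epsilon_0:=K_0\,\sigma\max_i\frac{\mathsf e_i+\mathsf d_i+(\mathsf d_i^2\,\mathsf s_i)^{1/3}}{v_i}.
\]
More precisely, for every $\epsilon>\epsilon_0$,
\begin{equation}\label{eq:margin}
\Gamma(\epsilon)\ge\frac1{K_0}\sum_i\pi_i\frac{c_0v_i\epsilon}{c_0+v_i\epsilon+\sigma\mathsf s_i}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a profile, and write $Z_i=S_i+E_i+D_i$ according to the splitting. The three terms have second moments at most $\sigma^2\mathsf s_i^2$, $\sigma^2\mathsf e_i^2$ and $\sigma^2\mathsf d_i^2$. Let $X$ collect the terms of $S_i$ with positive coefficients, and let $-X'$ collect those with negative coefficients. Then $X$ and $X'$ use disjoint sets of samples, so they are independent. By condition 1) they have the same law. By condition 2), $E_i$ is independent of $S_i$. Applying Lemma~\ref{lem:sym} to each $v_ig+Z_i$ gives~\eqref{eq:margin}, and Lemma~\ref{lem:conv} gives $\epsilon^\star\le\epsilon_0$.
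\end{proof}

\begin{remark}
For $\epsilon_0<\epsilon\le1$, Lemma~\ref{lem:conv} and~\eqref{eq:margin} allow a stepsize of order $\epsilon^2/\log(2/\epsilon)$. They then give $\E T_\epsilon=O(\epsilon^{-4}\log(2/\epsilon))$, with a constant depending on the problem, the threshold and the network. We have not optimized this constant, and we claim no improvement in sample complexity over~\cite{luo,wang,acs}.
\end{remark}

\section{Network Examples}\label{sec:examples}

We now compute the floor for three families of networks. Table~\ref{tab} summarizes the first two.

\begin{table}[h]
\centering
\caption{Leading constant of the floor, and the floor at the worst threshold}\label{tab}
\begin{tabular}{lcc}
\hline
Network & $\beta$ & $\sup_{c_0}\epsilon^\star$\\
\hline
Single agent & $1/4$ & $\Theta(\sigma)$\\
Any doubly stochastic $C$ with all $C_{ii}\ge1/2$ & in $[1/4,1/2]$ & $\Theta(\sigma)$\\
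Complete graph & $(N-1)/N^2$ & $\Theta(\sigma/\sqrt N)$\\
Kautz digraph of degree two & $9/(16N)$ & $\Theta(\sigma/\sqrt N)$\\
\hline
\end{tabular}
\end{table}

\subsection{Networks with Self-Weights}

\begin{corollary}\label{cor:lazy}
Let Assumption~\ref{as:mix} hold, and let $C$ be doubly stochastic with $C_{ii}\ge w$ for all $i$, where $0<w\le1/2$. Then
\[
w(1-w)\le\beta\le\frac1{4w}.
\]
Moreover, $\epsilon^\star\le K_0\sigma/\sqrt w$ for every $c_0$, and $\epsilon^\star\ge w\sigma^2/(4c_0)$ whenever $c_0\ge104\,w^{-5/2}\sigma$.
\end{corollary}

\begin{proof}
For $t\ge1$ we have $(C^t)_{ij}\ge w(C^{t-1})_{ij}$, so $A_{ij}(t)\ge-(1-w)$. No negative coefficient therefore contributes to $h_j(1-w)$, while $A_{jj}(0)=1$ contributes $\pi_jw$. Summing over $j$ gives $\beta\ge w(1-w)$.

Write $C^\top=wI+(1-w)Q$. The matrix $Q$ is doubly stochastic, hence nonexpansive, and
\[
\|C^\top z\|^2=w\|z\|^2+(1-w)\|Qz\|^2-w(1-w)\|Qz-z\|^2\le\|z\|^2-\tfrac w{1-w}\|C^\top z-z\|^2 .
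\]
Take for $z$ the transposed $i$-th row of $C^{t-1}$ and sum over $t\ge1$. This gives $V\le1+(1-w)/w=1/w$. The remaining claims follow from~\eqref{eq:betaV}, from Theorem~\ref{th:all} with $A^E=A$, and from Theorem~\ref{th:exact}.
\end{proof}

The lower bounds depend neither on $N$ nor on the spectral gap. They apply, for example, to Metropolis weights on any connected graph of bounded degree.

\begin{remark}
Both bounds on $\beta$ are sharp. The complete graph attains the lower bound with $w=1/N$, as shown below. The upper bound is attained up to a constant on the directed triangle $R=C=wI+(1-w)\Pi$, where $\Pi$ is the cyclic shift $j\mapsto j+1$. Let $\omega=e^{2\pi\mathrm i/3}$ and $\lambda=w+(1-w)\omega$. For $t\ge1$ we have $A_{ij}(t)=\frac23\mathrm{Re}\big[(\lambda-1)\lambda^{t-1}\omega^{j-i}\big]$. Therefore, as $w\to0$,
\[
\beta\ge\sum_j\int_0^1\theta h_j(\theta)\,d\theta=\frac1{18}\sum_{i,j,t}A_{ij}(t)^3
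=\frac16+\frac1{27}\,\mathrm{Re}\,\frac{(\lambda-1)^3}{1-\lambda^3}=\frac1{54w}+O(1).
\]
So small self-weights alone do not suffice: three agents can have an arbitrarily larger $\beta$ than one agent.
\end{remark}

\subsection{Complete Graphs and Kautz Digraphs}

The complete graph has $C=J$ with $N\ge2$. The Kautz digraph~\cite{kautz} has $N=3\cdot2^{n-1}$ agents, $n\ge2$. They are labeled by the words $i=i_1\cdots i_n$ over $\{0,1,2\}$ in which adjacent letters differ. We set $C_{ij}=1/2$ if $j_1\cdots j_{n-1}=i_2\cdots i_n$, and $C_{ij}=0$ otherwise. Every agent has two in-neighbors and two out-neighbors, and $C$ is doubly stochastic with zero diagonal.

\begin{corollary}\label{cor:kautz}
Let $R=C$. Then $\beta=(N-1)/N^2$ on the complete graph, and $\beta=9/(16N)$ on the Kautz digraph. On both networks,
\[
\epsilon^\star\lesssim\frac1{\sqrt N}\min\Big\{\sigma,\frac{\sigma^2}{c_0}\Big\}\quad\text{for every }c_0>0,
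\qquad
\epsilon^\star\ge\frac{\sigma}{32\sqrt N}\quad\text{for }c_0\le\frac{\sigma}{32\sqrt N}.
\]
\end{corollary}

\begin{proof}
\emph{Complete graph.} Here $A(1)=J-I$ and $A(t)=0$ for $t\ge2$. The function $Nh_j(\theta)$ equals $1-(N-1)\theta$ on $(0,\frac1N]$, equals $\frac1N$ on $[\frac1N,1-\frac1N]$, and equals $1-\theta$ on $[1-\frac1N,1]$. The maximum in~\eqref{eq:beta} is attained at $\theta=1-\frac1N$, which gives $\beta$. We use the splitting whose nonzero terms are
\[
A^S(0)=I,\quad A^S(1)=-I,\quad A^E(1)=J-I/N,\quad A^D(1)=I/N .
\]
It has $\mathsf s_i=\sqrt2$, $\mathsf e_i\le N^{-1/2}$ and $\mathsf d_i=1/N$.

\emph{Kautz digraph.} The entry $(C^t)_{ij}$ is the probability that appending $t$ random admissible letters to $i$ produces a word ending in $j$. For $t\le n-1$, row $i$ of $C^t$ is uniform on $2^t$ words, all beginning with $i_{t+1}$. For $l\ge0$, the $l$-step transition probabilities of the simple random walk on three letters give
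\[
N(C^{n-1+l})_{ij}=\begin{cases}1+2(-\frac12)^l,&j_1=i_n,\\[2pt] 1-(-\frac12)^l,&j_1\ne i_n.\end{cases}
\]
Thus Assumption~\ref{as:mix} holds, and $C^{t-1}$ and $C^t$ have disjoint supports for $1\le t\le n$. Put $A^S(t)=A(t)$ for $t<n$, $A^S(n)=-C^{n-1}$, and $A^S(t)=0$ for $t>n$. Put $A^E=A-A^S$ and $A^D=0$. The nonzero terms of $A^S_{ij}$ come in consecutive pairs $2^{-t},-2^{-t}$, and $A^E(n)=C^n$, so this is a splitting.

In both cases of the last display, the nonzero terms of $A^E_{ij}$ are $\frac3{2N}(-\frac12)^l$, $l\ge0$. Hence $\mathsf s_i\le2$, $\mathsf e_i^2=3/N$, and
\[
0\le h_j(\theta)=\sum_{l\ge0}(-1)^l\Big(\frac{3}{2N}2^{-l}-\theta\Big)_+\le\Big(\frac3{2N}-\theta\Big)_+ .
\]
The upper bound is an equality at $\theta=3/(4N)$, so $\beta=N\cdot9/(16N^2)$.

\emph{Upper bound on the floor.} Theorem~\ref{th:all} gives $\epsilon^\star\lesssim\sigma/\sqrt N$ on both networks. This suffices for $c_0\le8\sigma$. For $c_0>8\sigma$, we use
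\[
\|\ex(z+h)-\ex(z)\|\le\|h\|\,\one\{\|z\|+\|h\|>c_0\}\le\|h\|(\|z\|+\|h\|)/c_0
\]
with $z=S_i$ and $h=g+Z_i-S_i$, where $\|g\|=\epsilon\le\sigma/\sqrt N$. Here $\E\ex(S_i)=0$ by symmetry, $\E\|z\|^2\le4\sigma^2$, and $\E\|h\|^2\le4\sigma^2/N$. The Cauchy--Schwarz inequality gives $\Gamma(\epsilon)\ge\epsilon-8\sigma^2/(\sqrt Nc_0)$, and Lemma~\ref{lem:conv} applies.

\emph{Lower bound on the floor.} For each $i$, mark at most $8N$ pairs $(j,t)$ so that the unmarked $|A_{ij}(t)|$ sum to at most $1/16$. On the complete graph, mark all $N+1$ nonzero coefficients. On the Kautz digraph, mark the at most $4N/3$ nonzero coefficients of $A^S$ and the first six nonzero terms of each $A^E_{ij}$. The unmarked sum is then $3/64$.

Take $d=1$, $p=1/(64N)$ and $\xi_{j,t}=\sigma(\chi_{j,t}-p)/\sqrt p$, where the $\chi_{j,t}$ are Bernoulli variables of mean $p$. With $\epsilon=\sigma\sqrt p/4=\sigma/(32\sqrt N)$, equation~\eqref{eq:A} gives
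\[
Z_i=-4\epsilon+\frac{4\epsilon}p\sum_{j,t}A_{ij}(t)\chi_{j,t}.
\]
With probability at least $7/8$, all marked $\chi_{j,t}$ vanish. By Markov's inequality, the unmarked part of the sum is at most $p/2$ with probability at least $7/8$. So $\epsilon+Z_i\le-\epsilon\le-c_0$ with probability at least $3/4$. It follows that $\Gamma(\epsilon)\le-c_0/2$, and Lemma~\ref{lem:div} applies.
\end{proof}

For comparison, a single agent with noise variance $\sigma^2/N$ has floor asymptotic to $\sigma^2/(4Nc_0)$. The Kautz digraph comes within a factor $9/4$ of this value, although no tracker is less noisy than its agent's own gradient.

\subsection{Nearly Periodic Networks}

The level $\sigma/\sqrt N$ is not a barrier if slower mixing is acceptable.

\begin{corollary}\label{cor:zero}
Let $N\ge2$, let $\Pi$ be a permutation matrix with zero diagonal, and let $R=C=(1-\nu)\Pi+\nu J$ with $0<\nu<1$. Then, for every $c_0>0$,
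\[
\epsilon^\star\lesssim\sigma\,\nu^{1/6}N^{-1/3}.
\]
\end{corollary}

\begin{proof}
We have $C^t=(1-\nu)^t\Pi^t+(1-(1-\nu)^t)J$, so Assumption~\ref{as:mix} holds. Put $A^E=0$, $A^S(0)=I$, $A^D(0)=0$ and, for $t\ge1$,
\[
A^S(t)=(1-\nu)^t\Pi^t-(1-\nu)^{t-1}\Pi^{t-1},\qquad A^D(t)=\nu(1-\nu)^{t-1}J .
\]
Consecutive powers of $\Pi$ have disjoint supports, so this is a splitting. It has $\mathsf s_i^2\le2/\nu$ and $\mathsf d_i^2\le\nu/N$. Apply Theorem~\ref{th:all}.
\end{proof}

These matrices are positive, so they also satisfy the assumptions of~\cite{bo}. Thus two agents can reach any prescribed accuracy at any threshold, with one sample per iteration, by changing only their mixing weights and stepsize. The price is a mixing time of order $1/\nu$.

\section{Conclusions}\label{sec:conclusion}

The clipping bias of stochastic CGT is governed by how well the increments $C^t-C^{t-1}$ cancel in pairs. We found its leading constant for large thresholds on every admissible network, and bounded it for all thresholds. Self-weights obstruct the cancellation, whereas Kautz digraphs achieve it with two neighbors per agent. We have not determined the exact order of the floor on Kautz digraphs and complete graphs at intermediate thresholds, nor the best dependence of the iteration count on $N$.

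\appendices

\section*{Appendix A: Proof of Lemma~\ref{lem:clip}}

Write $z=\lambda p$ and $z'=\lambda'p'$, where $p=\clip(z)$, $\lambda=\max\{1,\|z\|/c_0\}$, and likewise for $z'$. With $\Lambda=(\lambda+\lambda')/2$,
\begin{equation}\label{eq:coco}
\langle p'-p,z'-z\rangle=\Lambda\|p'-p\|^2+\tfrac12(\lambda-\lambda')(\|p\|^2-\|p'\|^2)\ge\Lambda\|p'-p\|^2 .
\end{equation}
The inequality holds because $\lambda>\lambda'$ implies $\|p\|=c_0\ge\|p'\|$, and symmetrically. Since $\Lambda\ge1$, the map $\clip$ is firmly nonexpansive, which gives the first claims. Since $\Lambda\ge\lambda/2$, we also get~\eqref{eq:lip}.

Now let $z'=z+a+h$. By~\eqref{eq:coco},
\[
\langle p'-p,a\rangle\ge\Lambda\|p'-p\|^2-\|p'-p\|\|h\|\ge-\|h\|^2/(4\Lambda),
\]
and $\Lambda\ge\max\{1,\|a+h\|/(2c_0)\}$. If $\|a\|\le c_0$ or $\|h\|\le\|a\|/2$, then $\Lambda\ge(c_0+\|a\|)/(8c_0)$ and~\eqref{eq:pert} follows. Otherwise,
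\[
\langle p'-p,a\rangle\ge-2c_0\|a\|\ge-8c_0\|h\|^2/\|a\|\ge-16c_0\|h\|^2/(c_0+\|a\|).
\]

\section*{Appendix B: Proof of Lemma~\ref{lem:conv}}

We condition on an iterate from a few mixing times earlier, a standard device for dependent noise~\cite{duchi}. Below, $\cC$ denotes constants with the same dependence as $\cC_0$. Let $\tau=\lceil\log\alpha/\log\rho\rceil$, so that $\rho^\tau\le\alpha$ and $1\le\tau\le\cC\log(1/\alpha)$. Since $\Gamma(\epsilon)\le c_0$, taking $\cC_0$ large makes $\alpha\tau$ smaller than any prescribed constant of this kind.

\emph{Step 1: local smoothness.} Put $\Phi(x)=1+\|\nabla F(x)\|$ and $L=L_0+L_1(\ell+b)$. Assumption~\ref{as:f} gives $\|\nabla f_i\|\le(\ell+b)\Phi$ and $\|\nabla^2f_i\|\le L\Phi$. The same bounds hold for $F$. By Gr\"onwall's inequality, if $\|x'-x\|\le\delta$, then
\begin{equation}\label{eq:gron}
\Phi(x')\le e^{L\delta}\Phi(x),\qquad \|\nabla f_i(x')-\nabla f_i(x)\|\le L\delta e^{L\delta}\Phi(x).
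\end{equation}

\emph{Step 2: freezing the model.} Let $\mathcal F_n$ be generated by the samples drawn before iteration $n$. All $x_j^l$ with $l\le n$ are $\mathcal F_n$-measurable. Fix $n$, and put $k=n+\tau$, $x=\bar x^n$ and $g=\nabla F(x)$. By~\eqref{eq:cons},
\begin{equation}\label{eq:dist}
\|x_j^{k-t}-x\|\le\cC\alpha(\tau+t)\qquad(0\le t\le k).
\end{equation}
By~\eqref{eq:y} and~\eqref{eq:A}, $y_i^k=v_ig+\tilde Z_i+p_i+r_i+r_i'$, where
\begin{align*}
\tilde Z_i&=\sum_{t\le\tau}\sum_jA_{ij}(t)\,\xi_j(x;\zeta_j^{k-t}),\\
p_i&=\sum_{t\le k}\sum_jA_{ij}(t)\big(\nabla f_j(x_j^{k-t})-\nabla f_j(x)\big)-\sum_{t>k}\sum_jA_{ij}(t)\nabla f_j(x),\\
r_i&=\sum_{t\le\tau}\sum_jA_{ij}(t)\big(\xi_j^{k-t}-\xi_j(x;\zeta_j^{k-t})\big),\qquad
r_i'=\sum_{l=1}^n\sum_jA_{ij}(\tau+l)\,\xi_j^{n-l}.
\end{align*}
For small $\alpha\tau$ we have $e^{\cC\alpha(\tau+t)}\le2\rho^{-t/2}$. Hence~\eqref{eq:A}, \eqref{eq:gron} and~\eqref{eq:dist} give $\|p_i\|\le\cC\alpha\tau\Phi(x)$. Since $v_i\|g\|\le\|v_ig+\tilde Z_i\|+\|\tilde Z_i\|$, inequality~\eqref{eq:lip} removes the factor $\Phi(x)$:
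\[
\|\clip(y_i^k)-\clip(v_ig+\tilde Z_i)\|\le\cC\alpha\tau(1+\|\tilde Z_i\|)+\|r_i\|+\|r_i'\| .
\]
We have $\E[\|\tilde Z_i\|\mid\mathcal F_n]\le\cC$. Conditioning the $t$-th term of $r_i$ on $\mathcal F_{k-t}$ and using Assumption~\ref{as:noise} and~\eqref{eq:dist} gives $\E[\|r_i\|\mid\mathcal F_n]\le\cC\alpha\tau$.

Let $\mathcal P_x$ be the noise profile at $x$. Given $\mathcal F_n$, the vector $\tilde Z_i$ has the law of the series $Z_i$ in~\eqref{eq:m} for $\mathcal P_x$, truncated at $t=\tau$. The omitted tail has expected norm at most $\cC\alpha$. With the $\mathcal F_n$-measurable quantity $U_n=\sum_i\pi_i\|r_i'\|$, we obtain
\begin{equation}\label{eq:mean}
\big\|\E[u^k\mid\mathcal F_n]-m(g;\mathcal P_x)\big\|\le\cC\alpha\tau+U_n .
\end{equation}

\emph{Step 3: descent.} The segment from $\bar x^k$ to $\bar x^{k+1}$ lies within $\alpha c_0(\tau+1)$ of $x$. By~\eqref{eq:gron},
\[
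F(\bar x^{k+1})-F(\bar x^k)\le-\alpha\langle g,u^k\rangle+\cC\alpha^2\tau\Phi(x).
\]
Put $W_n=\one\{T_\epsilon>n\}\Phi(\bar x^n)$, which is bounded and $\mathcal F_n$-measurable. On $\{T_\epsilon>n\}$ we have $\|g\|\ge\epsilon$, hence $\langle g,m(g;\mathcal P_x)\rangle\ge\Gamma(\epsilon)\|g\|\ge\frac{\epsilon\Gamma(\epsilon)}{1+\epsilon}\Phi(x)$. By~\eqref{eq:mean},
\begin{equation}\label{eq:desc}
\E\Big[\one\{T_\epsilon>n\}\big(F(\bar x^{n+\tau+1})-F(\bar x^{n+\tau})\big)\Big]
\le-\alpha\Big(\frac{\epsilon\Gamma(\epsilon)}{1+\epsilon}-\cC\alpha\tau\Big)\E W_n+\alpha\,\E[W_nU_n].
\end{equation}
By~\eqref{eq:gron}, $W_n\le e^{L\alpha c_0l}W_{n-l}\le\rho^{-l/2}W_{n-l}$. Also $\E[\|\xi_j^{n-l}\|\mid\mathcal F_{n-l}]\le\sigma$. Therefore
\[
\E[W_nU_n]\le3\kappa\sigma\rho^\tau\sum_{l=1}^n\rho^{l/2}\,\E W_{n-l},\qquad\text{so}\qquad
\sum_{n<K}\E[W_nU_n]\le\cC\alpha\sum_{n<K}\E W_n .
\]

Sum~\eqref{eq:desc} over $n<K$. The left side telescopes to $\E[F(\bar x^{\min\{T_\epsilon,K\}+\tau})-F(\bar x^\tau)]$. This is at least $F^\star-F(x^0)-1$, because $F(\bar x^\tau)\le F(x^0)+\cC\alpha\tau$. For large $\cC_0$ we conclude that
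\[
\frac{\alpha\,\epsilon\,\Gamma(\epsilon)}{2(1+\epsilon)}\sum_{n<K}\E W_n\le F(x^0)-F^\star+1 .
\]
Finally, use $W_n\ge(1+\epsilon)\one\{T_\epsilon>n\}$ and let $K\to\infty$.

\section*{Appendix C: Proof of Lemma~\ref{lem:div}}

Choose $g$ and $\mathcal P$ with $\|g\|=\epsilon$ and $\langle g,m(g;\mathcal P)\rangle<0$. Let $\varphi(t)=|t|$ for $|t|\ge1$, and $\varphi(t)=(3+6t^2-t^4)/8$ otherwise. This function is nonnegative, convex and twice continuously differentiable, with $\varphi''\le3/2$. Take $f_i(x)=\varphi(\langle g,x\rangle)$, additive noise with laws $P_i$, and a starting point with $\langle g,x^0\rangle=3$.

First run the algorithm with the same noise on the linear objectives $\langle g,\cdot\rangle$. Its trackers are $\sum_{t\le k}\sum_jA_{ij}(t)(g+\xi_j^{k-t})$, which do not depend on $\alpha$. Extend the i.i.d.\ noise to negative times. Summing over all $t\ge0$ then gives a stationary ergodic sequence. By~\eqref{eq:A}, it differs from the trackers by a term of expected norm $O(\rho^k)$, which tends to zero almost surely. Birkhoff's theorem now gives
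\[
\frac1K\sum_{k<K}\langle g,u^k\rangle\to\langle g,m(g;\mathcal P)\rangle<0\quad\text{almost surely}.
\]
Hence $M=\sup_{K\ge0}\sum_{k<K}\langle g,u^k\rangle$ is almost surely finite and does not depend on $\alpha$. In this run, $\langle g,\bar x^k\rangle\ge3-\alpha M$ for all $k$, and $\langle g,\bar x^k\rangle\to\infty$.

Suppose that $\alpha M\le1$ and $\epsilon\kappa\alpha c_0\le1-\rho$. By~\eqref{eq:cons}, every local iterate of the linear run satisfies $\langle g,x_i^k\rangle\ge1$. On this half-space $\nabla f_i=g$, so by induction the two runs coincide. The lemma follows because $\Prob(\alpha M\le1)\to1$.

\section*{Appendix D: Proof of Lemma~\ref{lem:jump}}

We use a first-passage argument in the style of Hoffmann-J{\o}rgensen~\cite{hj}. Let $W_n=a+\sum_{l\le n}X_l$, let $W$ be its limit, and let $T=\inf\{n\ge1:\|W_n\|>c_0/2\}$. Doob's inequality gives $\Prob(T<\infty)\le4\eta^2/c_0^2$. Put
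\[
Y=\sum_{n\ge1}\one\{T\ge n\}\ex(W_n).
\]
If $T<\infty$, then $Y=\ex(W_T)$. Otherwise $Y=\ex(W)=0$. By independence and Lemma~\ref{lem:clip},
\[
\E\|\ex(W)-Y\|\le\sum_n\Prob(T=n)\,\E\|W-W_n\|\le4\eta^3/c_0^2 .
\]
On $\{T\ge n\}$ we have $\|W_{n-1}\|\le c_0/2$, so $\ex(W_n)$ and $\ex(X_n)$ both vanish unless $\|X_n\|>c_0/2$. Thus
\[
\sum_n\E\big[\one\{T\ge n\}\|\ex(W_n)-\ex(X_n)\|\big]\le\sum_n\E\|W_{n-1}\|\,\Prob(\|X_n\|>c_0/2)\le4\eta^3/c_0^2 .
\]
Finally, $\|\ex(z)\|\le\|z\|^2/(4c_0)$, and $\{T<n\}$ is independent of $X_n$. So
\[
\sum_n\E\big[\one\{T<n\}\|\ex(X_n)\|\big]\le\eta^4/c_0^3\le\eta^3/c_0^2 .
\]
Adding the three estimates proves the lemma.

\section*{Appendix E: Proof of Lemma~\ref{lem:sym}}

Write $g=3a$, $\gamma=\|a\|$ and $r=c_0+\gamma$. Decompose each vector as $z=z_1\hat a+z_\perp$ with $z_\perp\perp\hat a$. Define
\[
\Psi(\lambda)=\sqrt\lambda\;\E e^{-\lambda\|S\|^2},\qquad q=\sup_{0<\lambda\le r^{-2}}\Psi(\lambda)\le\frac1r .
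\]
Markov's and Jensen's inequalities give
\begin{equation}\label{eq:q}
\Prob(\|S\|\le t)\le e\,t\,q\quad(t\ge r),\qquad q\ge\frac1{e(r+\sigma_S)} .
\end{equation}
We will show that the gain from $a$ and the loss from $E$ are both controlled by the same number $q$.

\emph{Step 1: a pointwise bound on the gain.} Let $\psi(z)=\langle\hat a,\clip(z+a)-\clip(z-a)\rangle$. Since $S$ is symmetric and $\clip$ is odd, $\E\langle\hat a,\clip(a+S)\rangle=\frac12\E\psi(S)$. We claim that
\begin{equation}\label{eq:psi}
\psi(z)\ge\frac{2c_0\gamma\|z_\perp\|^2}{(r+\|z\|)^3},\qquad
\psi(z)\ge\frac{2c_0\gamma}{3r}\,\one\{\|z\|\le r/4\}.
\end{equation}
The derivative of $t\mapsto\langle\hat a,\clip(z+t\hat a)\rangle$ equals $1$ inside the ball of radius $c_0$, and $c_0\|z_\perp\|^2/\|z+t\hat a\|^3$ outside it. For $|t|\le\gamma$ it is, in either case, at least $c_0\|z_\perp\|^2/(r+\|z\|)^3$. This gives the first bound.

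For the second bound, let $\|z\|\le r/4$. If $\gamma\le c_0$, then $z+t\hat a$ lies in the ball for $|t|\le\gamma/2$, so $\psi(z)\ge\gamma$. If $\gamma>c_0$, then $\|z\|\le\gamma/2$, so $\langle\hat a,\clip(a\pm z)\rangle\ge c_0/3$ and $\psi(z)\ge2c_0/3$.

\emph{Step 2: the gain is at least of order $c_0\gamma q$.} Symmetry alone is not enough here, since $\psi$ vanishes far out on the axis of $a$. As in the classical theory of concentration functions~\cite{esseen}, we use that the characteristic function of $S=X-X'$ is nonnegative.

Let $\vartheta\sim\mathcal N(0,2\lambda I)$, so that $e^{-\lambda\|z\|^2}=\E_\vartheta\cos\langle\vartheta,z\rangle$. Differentiate twice in $z_1$ and average over $z=S$:
\[
2\lambda\,\E\big[(1-2\lambda S_1^2)e^{-\lambda\|S\|^2}\big]=\E_\vartheta\Big[\vartheta_1^2\,\big|\E_Xe^{\mathrm i\langle\vartheta,X\rangle}\big|^2\Big]\ge0 .
\]
It follows that
\[
\Psi'(\lambda)=\frac1{2\sqrt\lambda}\E\big[(1-2\lambda\|S\|^2)e^{-\lambda\|S\|^2}\big]\ge-\sqrt\lambda\;\E\big[\|S_\perp\|^2e^{-\lambda\|S\|^2}\big].
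\]
Put $\lambda_0=49/r^2$, and note that
\[
\int_0^{\lambda_0}\sqrt\lambda\,e^{-\lambda\|z\|^2}d\lambda\le\min\{\lambda_0^{3/2},\|z\|^{-3}\}\le\frac{512}{(r+\|z\|)^3}.
\]
Integrating the bound on $\Psi'$ from any $\lambda\le r^{-2}$ to $\lambda_0$ therefore gives
\[
q\le\Psi(\lambda_0)+512\,\E\frac{\|S_\perp\|^2}{(r+\|S\|)^3}.
\]
Separating the event $\|S\|\le r/4$ from its complement gives
\[
\Psi(\lambda_0)\le\frac7r\Prob(\|S\|\le r/4)+7e^{-3}\Psi(r^{-2})\le\frac7r\Prob(\|S\|\le r/4)+\frac q2 .
\]
Combining the last two inequalities with~\eqref{eq:psi} yields $c_0\gamma q\le533\,\E\psi(S)$, that is,
\begin{equation}\label{eq:gain}
\E\langle\hat a,\clip(a+S)\rangle\ge c_0\gamma q/1066 .
\end{equation}

\emph{Step 3: the loss from $E$.} For fixed $z$, let
\[
\mathcal L(z)=\langle\hat a,\clip(z+a)-\E\clip(z+2a+E)\rangle .
\]
By~\eqref{eq:pert}, $\mathcal L(z)\le16c_0\sigma_E^2/(\gamma r)$ for all $z$.

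Now let $\|z\|\ge4r$ and $p=z+2a$, so that $\|p\|\ge\|z\|/2\ge2c_0$. Let $\mathcal J$ be the Jacobian of $\clip$ at $p$. For every $h$,
\[
\|\clip(p+h)-\clip(p)-\mathcal Jh\|\lesssim c_0\|h\|^2/\|p\|^2 .
\]
For $\|h\|\le\|p\|/2$ this is Taylor's theorem for the map $y\mapsto c_0y/\|y\|$. For larger $h$, the left side is at most $2c_0+c_0\|h\|/\|p\|\le10c_0\|h\|^2/\|p\|^2$. Since $\E E=0$, and $\langle\hat a,\clip(z+a)\rangle\le\langle\hat a,\clip(p)\rangle$ by monotonicity, we get $\mathcal L(z)\lesssim c_0\sigma_E^2/\|z\|^2$.

As $\gamma\le r$, the two bounds imply $\mathcal L(z)\lesssim\frac{c_0\sigma_E^2}{\gamma}\cdot\frac r{r^2+\|z\|^2}$ for all $z$. By~\eqref{eq:q},
\[
\E\frac r{r^2+\|S\|^2}\le\sum_{j\ge0}\frac{4^{1-j}}r\Prob(\|S\|\le2^jr)\le8e\,q .
\]
Since $E$ is independent of $S$, it follows that
\begin{equation}\label{eq:lossE}
\E\langle\hat a,\clip(a+S)-\clip(2a+S+E)\rangle=\E\mathcal L(S)\lesssim c_0\gamma q\,\frac{\sigma_E^2}{\gamma^2}.
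\end{equation}

\emph{Step 4: the loss from $D$.} By~\eqref{eq:q}, $1/r\le e\,q\,(1+\sigma_S/\gamma)$. The pointwise inequality~\eqref{eq:pert} therefore gives
\begin{equation}\label{eq:lossD}
\E\langle\hat a,\clip(2a+S+E)-\clip(3a+S+E+D)\rangle\le\frac{16c_0\sigma_D^2}{\gamma r}
\lesssim c_0\gamma q\Big(\frac{\sigma_D^2}{\gamma^2}+\frac{\sigma_D^2\sigma_S}{\gamma^3}\Big).
\end{equation}
If $K_0$ is large enough, the losses~\eqref{eq:lossE} and~\eqref{eq:lossD} total at most half of the right side of~\eqref{eq:gain}. Hence
\[
\E\langle\hat g,\clip(g+S+E+D)\rangle\ge\frac{c_0\gamma q}{2132}\ge\frac{c_0\gamma}{2132\,e\,(c_0+\gamma+\sigma_S)},
\]
which proves the lemma.

\end{document}
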